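# A SHORT PROOF OF STRONG CONSISTENCY FOR RECURSIVE DENSITY ESTIMATES IN A MARKOV PROCESS SATISFYING CONDITION $G_2$

Claude

*Autonomous unpublished manuscript*

Consider a measurable stationary Markov process in continuous time which satisfies Rosenblatt's condition $G_2$ and has a bounded continuous marginal density. Nguyen (1979) proved, under growth conditions on the weights, that recursive estimates whose kernel is a bounded probability density converge almost surely at each point. We deduce his theorem from one variance bound and the fact that the estimate is a ratio of two nondecreasing functions of time. The same argument removes his power growth condition when the weight function is bounded, and lowers the exponent $3/4$ in his other case to $1/2$, which is best possible.

*AMS subject classifications.* Primary 62G07; secondary 60J25, 60F15.

*Key words and phrases.* Recursive kernel estimate, condition $G_2$, strong consistency, monotonicity.

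## 1. Introduction

Condition $G_2$ was used by Rosenblatt (1970) to study density estimates for Markov sequences. In continuous time, Banon (1976) obtained from it a covariance inequality and the convergence in quadratic mean of a recursive estimate. Nguyen (1979) then proved almost sure convergence for a general class of such estimates. For later work, see Banon and Nguyen (1981) on diffusions, and Masry (1987) and Masry and Györfi (1987) on weakly dependent sequences.

Nguyen's proof centers the estimate and shows that it tends to zero along the times $n^a$. A second moment estimate is then needed for the largest oscillation between consecutive times. The first step requires $a$ to be large and the second requires it to be small. This conflict produces the exponents $2/3$ and $3/4$ in his theorem.

The present note dispenses with the oscillation estimate. Before centering, both the numerator and the denominator of the estimate are nondecreasing in time, so the values along a subsequence already control all the others. If the subsequence is defined by the values of the denominator, the two cases of the theorem also become one. No maximal inequality, martingale theorem or law of large numbers is needed.

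The ingredients are classical. Interpolation by monotonicity is the device in Etemadi's (1981) proof of the strong law of large numbers. For its use with more general sums, see Etemadi (1983), Csörgő, Tandori and Totik (1983) and Janisch (2021). The covariance inequality is the one used by Banon and Nguyen, and we prove it again. Our contribution is to combine these into a shorter proof with weaker hypotheses.

The proof consists of Propositions 1–3 and the three lines after the Theorem. The appendix contains only two counterexamples.

## 2. Convergence of the means

Let $\{X_t\}$, $t\ge0$, be a measurable stationary real process. We assume throughout:

(a) $X_t$ has a continuous density $f$, with $M=\sup f<\infty$.

(b) The kernel $K$ is a bounded probability density.

(c) The bandwidth $h(s)>0$ is nonincreasing and tends to $0$. The function $H$ is nonnegative, $h(s)H(h(s))$ is locally integrable on $[0,\infty)$, and
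$$g(t)=\int_0^t h(s)H(h(s))\,ds\to\infty,\qquad t\to\infty.$$

Fix $x\in\mathbb R$. For $t$ so large that $g(t)>0$, the estimate is
$$f_t(x)=\frac{S_t}{g(t)},\qquad S_t=\int_0^tY_s\,ds,\qquad Y_s=H(h(s))\,K\!\left(\frac{X_s-x}{h(s)}\right)\ge0 .$$

**PROPOSITION 1.** *Under* (a)–(c), *$Ef_t(x)\to f(x)$. If $f$ is uniformly continuous, the convergence is uniform in $x$.*

PROOF. A change of variable gives
$$EY_s=h(s)H(h(s))\,m_s(x),\qquad m_s(x)=\int K(y)f(x+h(s)y)\,dy\in[0,M], \tag{1}$$
and $m_s(x)\to f(x)$ by dominated convergence. By Tonelli's theorem, $Ef_t(x)$ is the average of $m_s(x)$ over $[0,t]$ with respect to $dg(s)$. Hence, for $t\ge T$,
$$|Ef_t(x)-f(x)|\le M\,\frac{g(T)}{g(t)}+\sup_{s\ge T}|m_s(x)-f(x)| .$$
Let $t\to\infty$ and then $T\to\infty$. If $f$ is uniformly continuous with modulus $\omega\le M$, use the bound $\sup_x|m_s(x)-f(x)|\le\int K(y)\,\omega(h(s)|y|)\,dy\to0$. ∎

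## 3. Almost sure convergence

We first show that any polynomial decay of the variance in terms of $g$ is enough.

**PROPOSITION 2.** *Under* (a)–(c), *if $\operatorname{Var}f_t(x)=O(g(t)^{-\varepsilon})$ for some $\varepsilon>0$, then $f_t(x)\to f(x)$ almost surely.*

PROOF. Since $g$ is continuous and goes from $0$ to $\infty$, there are times $t_n\uparrow\infty$ with $g(t_n)=n^{2/\varepsilon}$. Then $\operatorname{Var}f_{t_n}(x)=O(n^{-2})$ is summable, so
$$\sum_n\,[f_{t_n}(x)-Ef_{t_n}(x)]^2<\infty\quad\text{almost surely}.$$
By Proposition 1, $f_{t_n}(x)\to f(x)$ almost surely. Both $S_t$ and $g(t)$ are nondecreasing, so
$$r_n^{-1}f_{t_n}(x)\le f_t(x)\le r_n\,f_{t_{n+1}}(x),\qquad t_n\le t\le t_{n+1}, \tag{2}$$
where $r_n=g(t_{n+1})/g(t_n)=(1+1/n)^{2/\varepsilon}\downarrow1$. Both bounds tend to $f(x)$ almost surely. ∎

*The Markov hypothesis.* Suppose now that $\{X_t\}$ is Markov with transition semigroup $P_t$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(f(y)\,dy)$. Let $B_0$ be the set of bounded measurable $\phi$ with $\int\phi f=0$. Condition $G_2$ states that, for some $\tau>0$ and $0<\alpha<1$,
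$$\|P_\tau\phi\|_2\le\alpha\|\phi\|_2,\qquad\phi\in B_0 .$$
Put
$$v(t)=\int_0^t h(s)H^2(h(s))\,ds .$$

**PROPOSITION 3.** *Under* (a)–(c) *and $G_2$, we have $\operatorname{Var}S_t\le C\,v(t)$, where $C=2\tau M\|K\|_\infty/(1-\alpha)$.*

PROOF. We may assume $v(t)<\infty$. Write $Y_s-EY_s=\phi_s(X_s)$ with $\phi_s\in B_0$. By (1),
$$\|\phi_s\|_2^2\le EY_s^2\le\|K\|_\infty H(h(s))\,EY_s\le M\|K\|_\infty\,h(s)H^2(h(s)). \tag{3}$$
By stationarity and Jensen's inequality, each $P_t$ maps $B_0$ into itself without increasing the norm. By the semigroup property and $G_2$, its norm on $B_0$ is therefore at most $\rho(t)=\alpha^{\lfloor t/\tau\rfloor}$. For $s\le u$, the Markov property gives
$$\operatorname{Cov}(Y_s,Y_u)=\langle\phi_s,P_{u-s}\phi_u\rangle\le\tfrac12\,\rho(u-s)\left(\|\phi_s\|_2^2+\|\phi_u\|_2^2\right).$$
Integrate over $[0,t]^2$, Fubini's theorem being justified by (3). By symmetry and $\int_0^\infty\rho=\tau/(1-\alpha)$,
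$$\operatorname{Var}S_t\le\int_0^t\|\phi_s\|_2^2\int_0^t\rho(|u-s|)\,du\,ds\le C\,v(t).\qquad∎$$

**THEOREM.** *Let $\{X_t\}$ be a measurable stationary Markov process satisfying $G_2$, and assume* (a)–(c). *Suppose that*
$$v(t)=O\big(g(t)^{2-\varepsilon}\big)\quad\text{for some }\varepsilon>0. \tag{4}$$
*Then, for each $x$, $f_t(x)\to f(x)$ almost surely as $t\to\infty$. Condition* (4) *holds in each of the following cases:*

(i) *$H$ is bounded.*

(ii) *$H(u)\le d/u^{1/2}$ for all $u>0$, and $g(t)\ge ct^\beta$ for large $t$, where $c>0$ and $\beta>1/2$.*

PROOF. By Proposition 3 and (4), $\operatorname{Var}f_t(x)\le Cv(t)/g(t)^2=O(g(t)^{-\varepsilon})$, so Proposition 2 applies.

In case (i), $v(t)\le\|H\|_\infty\,g(t)$, and we take $\varepsilon=1$.

In case (ii), $v(t)\le d^2t=O(g(t)^{1/\beta})$, and we take $\varepsilon=2-1/\beta$. ∎

This contains the theorem of Nguyen (1979), which assumes in addition that $g(t)\sim t^\beta$, with $2/3<\beta<1$ in case (i) and $3/4<\beta<1$ in case (ii).

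**COROLLARY.** *If the hypotheses of the Theorem hold and $f$ is uniformly continuous, then*
$$\lim_{T\to\infty}\ \sup_x\ E\sup_{t\ge T}|f_t(x)-f(x)|^2=0 .$$
*In particular, the almost sure convergence is uniform in $x$ in the sense that, for every $\eta>0$,*
$$\lim_{T\to\infty}\ \sup_x\ P\Big\{\sup_{t\ge T}|f_t(x)-f(x)|>\eta\Big\}=0 .$$

PROOF. The times $t_n$ do not depend on $x$. Let $D_N=\sup_{n\ge N}|f_{t_n}(x)-f(x)|$. By (2),
$$\sup_{t\ge t_N}|f_t(x)-f(x)|\le r_ND_N+(r_N-1)M .$$
Moreover,
$$ED_N^2\le2\sum_{n\ge N}\operatorname{Var}f_{t_n}(x)+2\sup_{n\ge N}|Ef_{t_n}(x)-f(x)|^2 .$$
The right side tends to $0$ uniformly in $x$, by (4) and Propositions 1 and 3. ∎

REMARK 1. Nguyen's corollary asserts almost sure convergence "uniformly in $x$", on the ground that his moment bounds do not involve $x$. The Corollary above gives that assertion a precise form. The stronger reading, that $\sup_x|f_t(x)-f(x)|\to0$ almost surely, is false under these hypotheses (Example 2).

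REMARK 2. Case (ii) does not extend to $\beta=1/2$ (Example 1).

REMARK 3. Condition (4) also covers the choice $H(u)=1/u$ of Yamato (1971), with $h(s)=(1+s)^{-a}$ and $0<a<1$. Here $g(t)=t$ and $v(t)=O(t^{1+a})$, although neither (i) nor (ii) holds.

## APPENDIX

Let $X_t=\xi_{N(t)}$, where $\xi_0,\xi_1,\dots$ are independent standard normal variables and $N$ is an independent Poisson process of rate $1$. This is a measurable stationary Markov process. It satisfies $G_2$ because $P_t\phi=e^{-t}\phi$ for $\phi\in B_0$. Its density $f$ is positive and uniformly continuous, and $M<1/2$.

**EXAMPLE 1.** (*Failure at $\beta=1/2$.*) Take $K=1_{[0,1]}$, $H(u)=u^{-1/2}$ and $h(s)=1/(4+4s)$. Then $g(t)=(1+t)^{1/2}-1\sim t^{1/2}$. If $f_t(x)\to f(x)$ in probability, then
$$(S_{4t}-S_t)/t^{1/2}\to f(x)>0\quad\text{in probability}.$$
During $[t,4t]$ the process takes $1+3t$ values on average, and $S_{4t}=S_t$ unless one of them lies in $[x,x+h(t)]$. Hence
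$$P\{S_{4t}\ne S_t\}\le(1+3t)\,M\,h(t)<1/2$$
for all $t$, a contradiction. So $f_t(x)$ does not converge to $f(x)$, even in probability.

**EXAMPLE 2.** (*Failure in the supremum norm.*) Let $U\subset\mathbb R$ be a dense open set of Lebesgue measure $1$. Take $K=1_U$, $H=1$ and the nonincreasing step function $h(s)=\beta(1+\lfloor s\rfloor)^{\beta-1}$, with $2/3<\beta<1$. Then (a)–(c) and (i) hold, and $g(t)\sim t^\beta$.

Along any sample path the pair $(X_s,h(s))$ takes only countably many values. By Baire's theorem, the dense open sets $X_s-h(s)U$, $s\ge0$, have a common point $x^*$, which depends on the path. At this point $K((X_s-x^*)/h(s))=1$ for all $s$. Therefore
$$\sup_x|f_t(x)-f(x)|\ge f_t(x^*)-M=\frac{t}{g(t)}-M\to\infty .$$
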